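# Testing for granular time series in large panels by maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factor representation of a panel, a granular series is one whose idiosyncratic variance is zero. We develop likelihood inference at this boundary as the cross-section size $n$ and the sample length $T$ grow, with no compactness restriction on the parameters. The main theorem gives the limit distribution of the estimated variances and of the likelihood ratio. It assumes fixed numbers of granular series and latent factors, evenly spread loadings, cross-sectionally independent errors and $\log n=O(T^{1/4})$. The strength $s$ of the weakest common shock must be bounded away from zero but need not diverge. With Gaussian white noise errors, the chi-bar-square limit holds if $sT^{3/4}/n\to\infty$, and this rate cannot be improved. With one granular series and Gaussian data, the resulting test is locally most powerful. Serially dependent sub-Gaussian errors are covered under a stronger rate condition. In both settings the tests recover the granular set, even if it is empty and the number of factors is unknown. For strong enough shocks, $n$ may far exceed $T$.

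*JEL classification:* C12, C33, C38

*Keywords:* Granularity, Heywood cases, Weak factors, Likelihood ratio

## 1. Introduction

The granular hypothesis holds that shocks to a few units can move an entire economy (Gabaix, 2011; Acemoglu et al., 2012). Brownlees and Mesters (2021), hereafter BM, turn it into a statistical problem. They model a panel in which an unknown set of series act as observed factors, and they recover this set from the column norms of the inverse sample covariance matrix.

Their procedure does not test whether a series is granular or merely a good proxy for a common factor. It also requires $T\ge n$, at least one granular series, and limited exposure of the granular series to latent factors. In their Section 4.2, BM describe a natural alternative: fit a factor model by maximum likelihood and test which idiosyncratic variances are zero. They leave this route open, because existing consistency proofs exclude zero variances, the limit distribution is unknown, and $n$ boundary hypotheses must be tested together. This paper addresses these three problems.

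We start from a property of the concentration matrix. In any model with $m$ factors, it is a sum of positive semi-definite matrices that each involve at most $m+1$ series. This yields a deterministic bound on the likelihood over the whole parameter space, boundary included. Consistency follows under serial and cross-sectional dependence, provided that sample variances concentrate, $m\log n=o(T)$, and the strength $s$ of the weakest common shock dominates $m(1+n/T)$.

Our main result is a quadratic expansion of the profile likelihood at the boundary. It requires fixed $m$, evenly spread loadings, $s$ bounded away from zero, cross-sectionally independent errors and $\log n=O(T^{1/4})$. For Gaussian white noise errors, the outcome is governed by
$$\vartheta=\frac{n}{sT^{3/4}} .$$
If $\vartheta\to0$, the likelihood ratio has a chi-bar-square limit. This covers the bounded loading norms of BM when $T\gg n^{4/3}$, every strength $s\gg n^{1/4}$ when $n\asymp T$, and pervasive shocks when $n$ is any power of $T$. If $\vartheta$ has a positive limit and $s\to\infty$, latent factors can produce an explicit bias, which makes the test reject truly granular series too often. The exponent $3/4$ is therefore sharp. Under a stronger rate condition the expansion extends to serially dependent sub-Gaussian errors.

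Under the same assumptions, the likelihood selects the number of common shocks and the granular set, which may be empty. No condition limits the factor exposure of the granular series.

Section 2 sets out the problem and Section 3 states the results. Section 4 relates them to other methods, and Section 5 concludes. Proofs are in Appendix A.

## 2. The granular detection problem

Order the panel so that its $k$ granular series come first. The model of BM is
$$y_{1:k,t}=\Lambda_1f_t+g_t,\qquad y_{k+1:n,t}=\Lambda_2f_t+\beta g_t+\epsilon_t ,$$
with $r$ latent factors $f_t$, granular shocks $g_t$ and non-granular shocks $\epsilon_t$. The researcher knows neither $k$, nor $r$, nor the ordering. Let $h_t$ be the standardized version of $(g_t',f_t')'$, of dimension $m=k+r\ge1$. Then
$$y_{1:k,t}=L_1h_t,\qquad y_{k+1:n,t}=L_2h_t+\Psi_2^{1/2}u_t. \tag{1}$$
Here $\Psi_2$ is diagonal with entries $\psi_j=\mathrm{Var}(\epsilon_{j,t})>0$ for $j>k$. We put $\psi_i=0$ for $i\le k$, and we write $l_j'$ for the rows of $L=(L_1',L_2')'$. The strength of the weakest common shock is
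$$s=\mu_m(A),\qquad A=L_2'\Psi_2^{-1}L_2 ,$$
where $\mu_j$ denotes the $j$th largest eigenvalue. Pervasive shocks have $s\asymp n$.

A *fit* is a pair $(\hat L,\hat\Psi)$, with $\hat L$ of size $n\times m$ and $\hat\Psi\succeq0$ diagonal, such that $\hat\Sigma=\hat L\hat L'+\hat\Psi\succ0$. Let $\hat K=\hat\Sigma^{-1}$ and $S=T^{-1}\sum_ty_ty_t'$. The maximum likelihood estimator is any global minimizer over fits of
$$\ell(\hat\Sigma)=\log\det\hat\Sigma+\mathrm{tr}(\hat KS).$$
The likelihood ratio for the hypothesis that all series in a set $I$ are granular is
$$LR_I=T\Big(\min_{\hat\psi_i=0,\ i\in I}\ell-\min\ell\Big).$$
We write $LR_i$ when $I=\{i\}$. Limits are taken as $n,T\to\infty$, and the parameters may change along the sequence.

## 3. Methodology

### 3.1. A global bound for the likelihood

When $n>T$ the matrix $S$ is singular, so a fit might try to gain likelihood by making $\hat K$ very large on the null space of $S$. The first lemma limits this possibility.

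**Lemma 1.** *For every fit, $\hat K$ is a sum of positive semi-definite matrices, each supported on at most $m+1$ rows and the same columns.*

To use the lemma, regress the panel on the true common shocks. Let
$$Y=T^{-1/2}(y_1,\dots,y_T)',\qquad M=T^{-1}\sum_th_th_t',\qquad F=T^{-1/2}(h_1,\dots,h_T)'M^{-1/2},$$
and $B=Y'F$. Then
$$S=BB'+D^{1/2}RD^{1/2}. \tag{2}$$
Here $D=\mathrm{diag}(d_j)$ holds the residual variances, so $d_i=0$ for $i\le k$. The matrix $R$ is the residual correlation matrix, completed by an identity block for the granular series.

Our benchmark is the infeasible fit $\tilde\Sigma=BB'+D$. Define
$$\nu=m\min(\|R-I\|,\|R-I\|^2),\qquad \tilde s=\mu_m\Big(\sum_{j>k}B_{[j]}'B_{[j]}/S_{jj}\Big),$$
where $B_{[j]}$ is row $j$ of $B$.

We call a fit *regular* if $S\hat K\hat L=\hat L$ and $\hat\Sigma_{jj}=S_{jj}$ for all $j>k$. With $Z=\hat K(S-\hat\Sigma)\hat K$, the derivatives of $\ell$ are $-2Z\hat L$ and $-Z_{jj}$. Moreover, $Z\hat L=0$ implies $S-\hat\Sigma=\hat\Psi Z\hat\Psi$. Hence every minimizer of $\ell$ is regular. This remains true if some variances are fixed at zero, if the first $k$ variances are fixed at arbitrary values, or if fewer than $m$ factors are used.

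**Lemma 2.** *Suppose that $M\succ0$, $\tilde\Sigma\succ0$, and all principal submatrices of $R$ of order at most $m+1$ have eigenvalues at least $a>0$. Then $\ell$ has compact sublevel sets. For a given fit, put*
$$\omega=\ell(\hat\Sigma)-\ell(\tilde\Sigma),\qquad \mathcal D=\mathrm{tr}(\hat K\tilde\Sigma)-\log\det(\hat K\tilde\Sigma)-n .$$
*There is a constant $C$, depending only on $a$, such that:*

*(i) $\omega\ge-C\nu$ and $\mathcal D\le C(\nu+\omega_+)$.*

*(ii) $\mu_1(\hat KS)\le C(m+\nu+\omega_+)$.*

*(iii) If the fit is regular and $e=C\{(m+\nu+\omega_+)/\tilde s\}^{1/2}<1$, then $\hat L$ has rank $m$, and $|\hat\psi_j-d_j|\le2eS_{jj}$ for every $j$ with $\hat\Sigma_{jj}=S_{jj}$.*

Parts (i) and (ii) use only the decomposition (2). They therefore apply to overfitted models after padding $B$ with zero columns.

### 3.2. Consistency

Below, $c$ denotes a positive constant.

**Assumption 1.**

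(i) $h_t$ and $u_t$ have mean zero, $\mathrm E(h_th_t')=I_m$ and $\mathrm E(h_tu_t')=0$. The matrix $L_1$ has rank $k$.

(ii) $\psi_j\ge c\,\mathrm{Var}(y_{j,t})$ for all $j>k$.

**Assumption 2.** The process $z_t=(h_t',u_t')'$ is stationary, and the eigenvalues of $\mathrm{Var}(u_t)$ lie in $[c,1/c]$. For all unit vectors $w$ and all $x>0$,
$$\mathrm P\Big(\Big|T^{-1}\sum_t(w'z_t)^2-\mathrm E(w'z_t)^2\Big|>x\Big)\le2\exp\{-cT\min(x,x^2)\}.$$

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the last bound holds for linear processes with independent, uniformly sub-Gaussian innovations and uniformly summable coefficient norms.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $m\log n/T\to0$ and $m(1+n/T)/s\to0$. Then the maximum likelihood estimator exists with probability tending to one, and*
$$\max_{j\le n}|\hat\psi_j-\psi_j|/\mathrm{Var}(y_{j,t})\to_p0 .$$

Both $k$ and $r$ may grow in this theorem.

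### 3.3. The limit distribution on the boundary

**Assumption 3.**

(i) $k$ and $r$ are fixed, $\{h_t\}$ is independent of $\{u_t\}$, and $M\to_pI_m$.

(ii) $s\ge c$, $\ \max_{j>k}l_j'A^{-1}l_j/\psi_j=O(1/n)$, and $\log n=O(T^{1/4})$.

(iii) One of the following holds.

- **(G)** The $u_{j,t}$ are independent standard normal, $\vartheta=O(1)$ and $\vartheta^2/s\to0$.
- **(D)** $u_{j,t}=\sum_{\tau\ge0}a_{j\tau}\varepsilon_{j,t-\tau}$, where $|a_{j\tau}|\le a_\tau$ for a fixed summable sequence. The innovations are independent over $j$ and $t$, identically distributed over $t$, standardized and uniformly sub-Gaussian. In addition, $n/T^{1/2}+n^2/T^{3/2}=o(s)$.

Part (i) leaves the dynamics and distribution of the common shocks essentially free. Part (ii) spreads the loadings over the cross-section, while allowing the eigenvalues of $A$ to be of different orders.

Some restriction on cross-sectional correlation is unavoidable. Take Gaussian data with $k=1$ and $r=0$, and add noise of variance $\psi$ to the granular series. Regressing the other series on it gives a granular model again. Its error covariance differs from $\Psi_2$ by a rank one matrix of relative norm at most $\psi\beta'\Psi_2^{-1}\beta$. For the alternatives studied below, this norm is only $O(T^{-1/2})$.

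For $i,l\le k$, define
$$\Gamma=(L_1A^{-1}L_1')^{-1},\qquad \mathcal I_{il}=\frac{\Gamma_{il}^2}{\Gamma_{ii}\Gamma_{ll}},\qquad q_i=\frac{A^{-1}L_1'\Gamma e_i}{\Gamma_{ii}^{1/2}},$$
where $e_i$ is a coordinate vector. The score and the bias are
$$\xi_i=T^{-1/2}\sum_t(w_{i,t}^2-1),\qquad w_{i,t}=q_i'L_2'\Psi_2^{-1}y_{k+1:n,t}-\Gamma_{ii}^{-1/2}e_i'\Gamma y_{1:k,t},$$
$$b_i=\frac{n^2}{T^{3/2}}\,q_i'Vq_i,\qquad V=A^{-1}-A^{-1}L_1'\Gamma L_1A^{-1}.$$
Under (1), $w_{i,t}=q_i'L_2'\Psi_2^{-1/2}u_t$, which has unit variance. We have $0\le b_i\le\vartheta^2$, and $b=0$ when there are no latent factors.

For $x\in[0,\infty)^k$, let $p(x)$ be the minimum of $\ell$ over fits with $\hat\psi_i=x_i/(\Gamma_{ii}\sqrt T)$ for all $i\le k$.

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

*(i) For every fixed $C$,*
$$\sup_{x\ge0,\ \|x\|\le C}\Big|T\{p(0)-p(x)\}-x'(\xi+b)+\tfrac12x'\mathcal Ix\Big|\to_p0 .$$

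*(ii) For every $I\subseteq\{1,\dots,k\}$, all minimizers of $p$ over $\{x\ge0:x_I=0\}$ are $O_p(1)$.*

*(iii) The maximum likelihood estimator satisfies $\max_{j>k}|\hat\psi_j/\psi_j-1|\to_p0$, and $\mathrm P(\min_{j>k}LR_j>n)\to1$. This also holds when $k=0$.*

Since $\Gamma_{ii}\ge s/\mathrm{Var}(y_{i,t})$, the estimated noise share of a granular series is $O_p(1/(s\sqrt T))$.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $k\ge1$. Suppose that $\mathcal I\to\mathcal I_0\succ0$, $b\to b_0$ and $\mathrm{Var}(\xi)\to\Omega$. Let $\mathcal Q(x)=x'\mathcal Z-\frac12x'\mathcal I_0x$ with $\mathcal Z\sim N(b_0,\Omega)$. Then, for $I\subseteq\{1,\dots,k\}$,*
$$\big(\sqrt T\,\Gamma_{ii}\hat\psi_i\big)_{i\le k}\Rightarrow\arg\max_{x\ge0}\mathcal Q(x),\qquad LR_I\Rightarrow\max_{x\ge0}\mathcal Q(x)-\max_{x\ge0,\ x_I=0}\mathcal Q(x).$$
*If $u_t$ is serially independent, then $\Omega=2\mathcal I_0$. If $\vartheta\to0$, then $b_0=0$.*

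When both of the last two conditions hold, $LR_{\{1,\dots,k\}}$ has a chi-bar-square limit. For $k=1$ this is the equal mixture of $\chi^2_0$ and $\chi^2_1$.

### 3.4. Selection and testing

Fix an upper bound $\bar m\ge m$, and let $\hat\ell_{m'}$ be the minimum of $\ell$ with $m'$ factors. Define
$$\hat m=\arg\min_{0\le m'\le\bar m}\{T\hat\ell_{m'}+m'n\log T\},\qquad \hat{\mathcal G}(z)=\{i\le n:LR_i\le z\},$$
where the ratios are computed with $\hat m$ factors.

**Corollary 2.** *Let Assumptions 1 and 3 hold, with $k\ge0$.*

*(i) $\mathrm P(\hat m=m)\to1$.*

*(ii) If $z_n\to\infty$ and $z_n\le n$, then $\mathrm P(\hat{\mathcal G}(z_n)=\{1,\dots,k\})\to1$.*

*(iii) Suppose that $u_t$ is serially independent and $\vartheta\to0$. If $z$ is the $1-\alpha$ quantile of $\chi^2_m$, then $\liminf\mathrm P(\hat{\mathcal G}(z)=\{1,\dots,k\})\ge1-\alpha$.*

Thus the $n$ simultaneous tests can use a critical value that does not grow with $n$.

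The last result concerns power and the sharpness of the rate. For $\alpha<1/2$, let $c_\alpha$ be the upper $\alpha$ quantile of a standard normal variable $\mathcal N$.

**Corollary 3.** *Let $k=1$ and let the vectors $(h_t',u_t')'$ be independent standard normal. Consider the test that rejects when $LR_1>c_\alpha^2$.*

*(i) Let Assumptions 1 and 3 hold with $\vartheta\to0$. If independent Gaussian white noise of variance $\lambda/(\Gamma\sqrt T)$, with $\lambda\ge0$, is added to the first series, the rejection probability tends to $\mathrm P(\mathcal N>c_\alpha-\lambda/\sqrt2)$. No test with asymptotic level $\alpha$ along all null sequences satisfying these assumptions has larger limiting power.*

*(ii) Let $n/T^{3/4}\to\infty$, $\log n=O(T^{1/4})$ and $\vartheta_0>0$. There are models with $r=1$ and $\vartheta\to\vartheta_0$ that satisfy Assumptions 1 and 3, and whose null rejection probability tends to*
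$$\mathrm P\big(\mathcal N>c_\alpha-\vartheta_0^2/(12\sqrt2)\big)>\alpha .$$

## 4. Comparison to other methods

### 4.1. Concentration matrix and principal components based methods

The column norms of BM need $T\ge n$. The hub detection method of Sánchez Gómez et al. (2025) also needs $T$ at least of order $n$ when it is based on the sample covariance matrix. Both are selection procedures. BM do cover bounded strength together with cross-correlated errors, a combination outside our theorems.

Bai and Ng (2006), Parker and Sul (2016) and Kapetanios et al. (2021) compare observed series with principal components. The last paper allows $n>T$ and an empty granular set. The closest precedent for our rate is Andreou et al. (2019, 2025). They obtain the rate $n\sqrt T$ in tests for unit canonical correlations with pervasive factors estimated by principal components. Theorem 2 covers strengths down to a constant, where principal component estimates of the factors are inconsistent (Onatski, 2012). Corollary 3 adds a matching power bound.

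### 4.2. Likelihood based methods

For fixed $n$, limits of the form in Corollary 1 with $b_0=0$ are classical (Chernoff, 1954; Shapiro, 1985; Andrews, 2001). Kolenikov and Bollen (2012) discuss tests on idiosyncratic variances in that setting. Here the number of nuisance parameters grows and may exceed $T$, which is the source of $b$.

For large $n$, Doz et al. (2012), Bai and Li (2012, 2016) and Barigozzi (2024) assume pervasive factors and idiosyncratic variances bounded away from zero. Bai and Li also confine the estimates to a compact set that excludes zero. Existence of the estimator for singular $S$ is due to Robertson and Symons (2007). Sood and Hastie (2023) relate zero idiosyncratic variances to column subset selection.

## 5. Conclusion

Granularity can be tested by maximum likelihood in large panels. With a fixed number of common shocks, evenly spread loadings and independent Gaussian errors, classical boundary inference survives when $s$ is bounded away from zero, $\log n=O(T^{1/4})$ and $s\gg n/T^{3/4}$. It can fail when $s\asymp n/T^{3/4}$. The results concern global maximizers of the likelihood. We have not studied their computation or finite sample performance, and we do not claim that the rate in case (D) is sharp.

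## Appendix A. Proofs

Subscripts 1 and 2 on vectors and matrices denote the granular and non-granular blocks. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For random quantities, $\lesssim$ and $O(\cdot)$ mean $O_p$, and $o(\cdot)$ means $o_p$, uniformly over the fits and indices considered. We pass to subsequences when separating cases. The likelihood is equivariant under rescaling of individual series, so we take $\Psi_2=I$.

**Proof of Lemma 1.** For any matrix $N$,
$$\det(\hat\Psi+N)=\sum_J\det(N_{JJ})\prod_{j\notin J}\hat\psi_j .$$
Apply this to $N=\hat L\hat L'+xx'$ and to $N=\hat L\hat L'$, and subtract. The matrix determinant lemma gives
$$x'\hat Kx\,\det\hat\Sigma=\sum_{J\ne\emptyset}\Big(\prod_{j\notin J}\hat\psi_j\Big)\,x_J'\,\mathrm{adj}\{(\hat L\hat L')_{JJ}\}\,x_J .$$
Each adjugate is positive semi-definite, and it vanishes if $|J|>m+1$. □

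In the terminology of Boman et al. (2005), $\hat K$ has factor width at most $m+1$. The expansion is a relative of Jacobi's representation of least squares as an average of exact fits.

**Proof of Lemma 2.** Lemma 1 gives $\mathrm{tr}(\hat KS)\ge a\,\mathrm{tr}(\hat K\tilde\Sigma)$. On a sublevel set, the eigenvalues of $\hat\Sigma$ are therefore bounded away from zero and infinity. This proves compactness. For (i) and (ii) we may assume $\hat\Psi\succ0$, by continuity.

Put $E=R-I$, $\eta=\|E\|$ and $\phi(x)=x-1-\log x$. Let $P=D^{1/2}\hat KD^{1/2}$ and $\tilde P=D^{1/2}\tilde\Sigma^{-1}D^{1/2}$, and put $N=P-\tilde P$. Then
$$\mathcal D=\omega-\mathrm{tr}(NE). \tag{A.1}$$

Let $H=[B,\ D^{1/2}]$, and let $\Pi$ project on $\ker H$, which has dimension $m$. The eigenvalues of $H'\hat KH+\Pi$ are those of $\hat K\tilde\Sigma$ together with $m$ ones. The lower right block of $\Pi$ is $I-\tilde P$, so the lower right block of $H'\hat KH+\Pi$ is $I+N$. Since $\phi$ is convex and nonnegative,
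$$\mathrm{tr}\,\phi(I+N)\le\mathcal D,\qquad\sum_j\phi(1+N_{jj})\le\mathcal D. \tag{A.2}$$
We also have $I-\tilde P\succeq0$ and $\mathrm{tr}(I-\tilde P)\le m$.

*Small $\eta$.* Suppose $\eta\le1/32$. For complementary sets $I,J$, the block $\hat K_{IJ}=-\hat K_{II}\hat\Sigma_{IJ}\hat\Sigma_{JJ}^{-1}$ has rank at most $m$. The same holds for $\tilde\Sigma^{-1}$, so $N_{IJ}$ has rank at most $2m$.

The off-diagonal part of $N$ is twice the average, over uniformly random partitions, of the matrix that retains only $N_{IJ}$ and $N_{JI}$. Its nuclear norm is therefore at most $4\sum_{l\le2m}|\mu_{(l)}|$, where the $\mu_{(l)}$ are the eigenvalues of $N$ in decreasing order of modulus.

The bound $\phi(1+\mu)\ge\frac14\min(\mu^2,|\mu|)$ gives $4\eta|\mu|\le\frac12\phi(1+\mu)+32\eta^2$. Since $E$ has zero diagonal, (A.1) and (A.2) yield
$$\mathcal D/2\le\omega+64m\eta^2 .$$
This proves (i) for small $\eta$.

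*Arbitrary $\eta$.* Choose $\tau=\tau(a)\ge1$ such that $\phi(x)\ge(1-a/4)x$ for $x\ge\tau/2$. Let $I=\{j:d_j\le\tau\hat\psi_j\}$ and let $J$ be its complement. Put $t=\mathrm{tr}\,P_{JJ}$ and $t_R=\mathrm{tr}(P_{JJ}R_{JJ})$. Lemma 1 gives $t_R\ge at$.

The matrix $D\hat\Psi^{-1}-P$ is positive semi-definite of rank at most $m$. Hence $P_{II}\preceq\tau I$ and $-\mathrm{tr}(P_{II}E_{II})\le m\tau\eta$.

Next, $P_{JI}=P_{JJ}^{1/2}N_0$ for some $N_0$ of rank at most $m$ with $\|N_0\|^2\le\tau$. Writing $R$ as a Gram matrix and applying the Cauchy–Schwarz inequality,
$$2|\mathrm{tr}(P_{JI}R_{IJ})|\le2\{t_R\,m\tau(1+\eta)\}^{1/2}\le t_R/2+2m\tau(1+\eta).$$
Finally, $\mathrm{tr}(\tilde PE)=-\mathrm{tr}\{(I-\tilde P)E\}\le m$. So (A.1) gives
$$\mathcal D+t_R/2\le\omega+t+3m\tau(1+\eta). \tag{A.3}$$

The numbers $1-\hat\psi_j\hat K_{jj}$ are nonnegative and sum to at most $m$. Thus $P_{jj}\ge\tau/2$ for all but at most $2m$ indices in $J$. As $1+N_{jj}\ge P_{jj}$, (A.2) implies $\mathcal D\ge(1-a/4)t-m\tau$. Substituting in (A.3) and using $at\le t_R$,
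$$0\le t_R/4\le\omega+4m\tau(1+\eta).$$
This bounds $\omega$ from below and $t$ from above. Then (A.3) bounds $\mathcal D$, which proves (i) for $\eta>1/32$.

For (ii), use $P\preceq2\,\mathrm{diag}(P_{II},P_{JJ})$ and $x\le2\phi(x)+2$ to obtain
$$\mu_1(\hat KS)\le\mu_1(\hat K\tilde\Sigma)+\mu_1(PR)\le2\mathcal D+2+2\tau(1+\eta)+2t_R .$$

*Part (iii).* Rescale so that $S_{jj}=1$. Put $\hat F=Y\hat K\hat L$ and $\hat N=I-\hat F\hat F'$. Regularity gives $Y'\hat F=\hat L$ and $\hat F'\hat F=\hat L'\hat K\hat L\preceq I$. Therefore $0\preceq\hat N\preceq I$ and $\hat NY=Y\hat K\hat\Psi$.

Since $\hat\Psi\hat K\hat\Psi\preceq\hat\Psi$ and $\hat\Psi_2\preceq I$, the non-granular columns satisfy $\|\hat NY_2\|^2\le\mu_1(\hat KS)$. Also $\|Y_2-FB_2'\|^2\le1+\eta$. By (ii), $\|\hat NF\|\le e$ for a suitable $C$.

If $e<1$, then $\hat N$ has $m$ eigenvalues of at most $e$, and its other eigenvalues equal one. So $\hat F$ and $\hat L$ have rank $m$. The projection on the orthogonal complement of the range of $\hat F$ is within $e$ of both $\hat N$ and $I-FF'$. The claim follows because $\hat\psi_j=(Y'\hat NY)_{jj}$ whenever $\hat\Sigma_{jj}=S_{jj}$. □

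**Proof of Theorem 1.** Let $U=T^{-1/2}(u_1,\dots,u_T)'$. Apply Assumption 2 on $1/4$-nets, which have at most $9^d$ points in dimension $d$. This gives $\|U\|^2\lesssim1+n/T$. It also shows that the sample covariance of $(h_t',u_{J,t}')'$ is within $O(\sqrt{m\log n/T})$ of its mean, uniformly over $|J|\le m+1$.

Consequently $a$ is bounded away from zero with probability tending to one. Uniformly in $j$, we have $S_{jj}/\mathrm{Var}(y_{j,t})\to_p1$, and $d_j\to_p1$ for $j>k$. Hence $\nu\lesssim m(1+n/T)$. Since $B_2=L_2M^{1/2}+U'F$ and $\|U\|^2=o(s)$, Assumption 1(ii) gives $\tilde s\gtrsim s$. Now apply Lemma 2(iii) with $\omega\le0$. □

From here on Assumptions 1 and 3 are in force. We set
$$\gamma=n/T,\qquad\eta=\sqrt\gamma+\gamma,\qquad E=R_{22}-I .$$
In both cases (G) and (D),
$$c\le s\lesssim n,\qquad\gamma/s\lesssim T^{-1/4},\qquad\eta=o(s),\qquad\gamma\eta^2/s^3=o(T^{-1/2}). \tag{A.4}$$
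The matrix $G_0=L_2A^{-1/2}$ has orthonormal columns. Its sample counterpart is
$$G=D_2^{-1/2}B_2M^{-1/2}A^{-1/2}=D_2^{-1/2}(G_0+U'FM^{-1/2}A^{-1/2}).$$
Two propositions prepare the proof of Theorem 2. The first contains all the probability estimates that it needs.

**Proposition 1.**

*(a) $\max_{j>k}|d_j-1|+\max_{j,l}|E_{jl}|=o(1)$, $\ \max_{j>k}S_{jj}\lesssim1$ and $\|E\|\lesssim\eta$.*

*(b) $\|G-G_0\|=o(1)$ and $\max_j\|G_{[j]}\|\lesssim n^{-1/2}$.*

*(c) $G'EG=G_0'(U'U-I)G_0+o(T^{-1/2})=O(T^{-1/2})$.*

*(d) $\|EG\|\lesssim\sqrt\gamma$ and $\max_j\|(EG)_{[j]}\|=o(\sqrt\gamma)$.*

*(e) For a scalar $\tau_2=O(\gamma)$,*
$$G'E^2G=\tau_2G'G+o(s/\sqrt T),\qquad G'E^3G=\gamma^2G'G+o(s^2/\sqrt T).$$

**Proof.** Condition on $\{h_t\}$, with $\|M-I\|\le1/2$. The columns $U_j$ of $U$ are independent sub-Gaussian vectors with variance proxy $O(1/T)$. Put $\tilde U_j=(I-FF')U_j$, so that $d_j=\|\tilde U_j\|^2$.

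The Hanson–Wright inequality, with a net and a union bound, gives $\|U'U-I\|\lesssim\eta$. It also bounds the largest entry of $U'U-I$ by $O(\sqrt{\log n/T})$. Moreover, $\|F'U\|_F^2\lesssim\gamma$ and $\max_j\|F'U_j\|^2\lesssim\log n/T$. These bounds give (a). They give (b) as well, since $\log n/(sT)\lesssim1/n$ by (A.4).

For (c), let $\pi_j$ be scalar functions of $U_j$, and write
$$\sigma^2=\sum_j(\mathrm E\pi_j^4)^{1/2},\qquad\mu=\sum_j\|\mathrm E(\pi_j\tilde U_j)\| .$$
Define $\bar\sigma$ and $\bar\mu$ in the same way for a second family $\bar\pi_j$. The second moment matrix of $\pi_j\tilde U_j$ has trace $O((\mathrm E\pi_j^4)^{1/2})$ and norm $O((\mathrm E\pi_j^4)^{1/2}/T)$. Split each vector into its mean and a centered part. Independence then gives
$$\Big|\sum_{j\ne l}\pi_j\bar\pi_l\tilde U_j'\tilde U_l\Big|\lesssim\frac{\sigma\bar\sigma+\mu\bar\sigma+\sigma\bar\mu}{\sqrt T}+\mu\bar\mu. \tag{A.5}$$

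The entries of $G'EG$ have this form, with weights taken from the columns of $D_2^{-1/2}G$. By (a) we may replace $d_j$ by $\max(d_j,1/2)$. Each weight is then an entry of $G_0$ plus a remainder of $L^4$ norm $O((sT)^{-1/2})$.

The entries of $G_0$ have $\sigma=1$ and $\mu=0$. The remainders have $\sigma^2\lesssim\gamma/s=o(1)$. In case (G) they have $\mu=0$, by symmetry. In case (D) they have $\mu^2\lesssim\gamma^2/s=o(T^{-1/2})$. By (A.5), the remainders contribute $o(T^{-1/2})$.

In the leading term, replacing $\tilde U_j$ by $U_j$ costs $O(1/T)$. Adding the centered diagonal terms costs $O((nT)^{-1/2})$. This proves (c).

For (d), an entry of $(EG)_{[j]}$ equals $d_j^{-1/2}\tilde U_j'\sum_{l\ne j}\pi_l\tilde U_l$. The sum is independent of $\tilde U_j$ and has bounded second moment. Its norm is $O(1)$ uniformly in $j$. So, up to the factor $d_j^{-1/2}$, each entry has second moment $O(1/T)$. By conditional sub-Gaussianity, the largest entry is $O(\sqrt{\log n/T})=o(\sqrt\gamma)$.

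In case (D), part (e) follows from (a) and (d) with $\tau_2=0$, because $\gamma=o(s/\sqrt T)$.

In case (G), $I+E$ is the Gram matrix of independent uniform unit vectors in dimension $T'=T-m$. It is independent of $G$, and its law is invariant under signed permutations. Put $\tau_d=\mathrm{tr}(E^d)/(n-k)$ for $d=2,3$. Average over signs for the off-diagonal terms and over permutations for the diagonal terms. With (b), the resulting variance bound gives
$$\|G'E^dG-\tau_dG'G\|\lesssim\|E^d\|_F/n\lesssim\eta^{d-1}/\sqrt T=o(s^{d-1}/\sqrt T).$$
Here we used $\|E\|_F^2\lesssim n^2/T$, which also shows that $\tau_2\lesssim\gamma$.

It remains to evaluate $\tau_3$. Each triangle $E_{ij}E_{jl}E_{li}$ has mean $T'^{-2}$ and second moment at most $15T'^{-3}$. Triangles with at most one common vertex are independent. Two distinct triangles with a common edge have expected product at most $3T'^{-4}$. Thus $\mathrm{Var}(\mathrm{tr}E^3)\lesssim\gamma^3+\gamma^4$, and
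$$\tau_3=\gamma^2(1+o(1))+O(\gamma^{3/2}/n)=\gamma^2+o(s^2/\sqrt T).\qquad□$$

For a fit, define the diagonal matrix $\delta=\hat\Psi_2D_2^{-1}-I$. If $\hat\Psi\succ0$, also define
$$X=\hat\Psi^{-1/2}B,\quad\hat V=(X'X)^{-1},\quad Q=X\hat V,\quad\Phi=I-XQ',\quad\rho=\mathrm{tr}\,\Phi_{11},$$
where $\Phi_{11}$ is the leading $k\times k$ block of the projection $\Phi$.

**Proposition 2.** *With probability tending to one, all regular fits with $\omega\le m\gamma\log T$ have $\mathrm{rank}\,\hat L=m$. They satisfy $\|\delta\|=o(1)$. Those with $\omega\le\gamma$ and $\hat\Psi\succ0$ also satisfy $\|\delta\|+\rho\lesssim\sqrt\gamma$.*

**Proof.** By Proposition 1, Lemma 2 applies with $a=1/2$, $\nu\lesssim\gamma$ and $\tilde s\gtrsim s$. If $s\to\infty$, the first two claims follow from Lemma 2(iii). If $\gamma$ is bounded away from zero, the third follows from the second and $\rho\le k$.

In each remaining case $\gamma+\omega_+\to0$, by (A.4). Lemma 2(i) then gives
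$$(1-\iota)\tilde\Sigma\preceq\hat\Sigma\preceq(1+\iota)\tilde\Sigma,\qquad\iota\lesssim(\gamma+\omega_+)^{1/2}.$$
Rescale so that $D_2=I$. It follows that
$$z'\hat\Psi z\le(1+\iota)\|z_2\|^2\quad\text{if }B'z=0, \tag{A.6}$$
$$z'\hat\Psi z\ge(1-\iota)(\|z_2\|^2+\|B'z\|^2)\quad\text{if }\hat L'z=0. \tag{A.7}$$

We first use vectors supported on the non-granular block. Let $z^j$ be the normalized projection of $e_j$ on $\ker B_2'$. By Proposition 1(b), $z^j=e_j+o(1)$. Hence (A.6) gives $\max_j\delta_j\le o(1)$.

If $\mathrm{rank}\,\hat L<m$, some unit vector in the range of $B_2$ lies in $\ker\hat L'$. For this vector $\|B'z\|^2\gtrsim s$, which contradicts (A.7).

Now choose $j$ with $|\delta_j|=\|\delta\|$. If $\delta_j\ge0$, then (A.6) at $z^j$ gives $\|\delta\|(1-o(1))\le\iota$. If $\delta_j<0$, choose a unit vector $z\in\ker\hat L'$ in the span of $z^j$ and the range of $B_2$, which has dimension $m+1$. By (A.7), its component in the range of $B_2$ is $o(1)$. So $z=\pm e_j+o(1)$, and (A.7) again gives $\|\delta\|(1-o(1))\le\iota$.

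Finally, apply (A.6) to $z=\hat\Psi^{-1/2}\Phi e_i$ for $i\le k$. This gives $\Phi_{ii}^2\le z_1'\hat\Psi_1z_1\lesssim\iota\Phi_{ii}$, so $\rho\lesssim\iota$. □

**Proof of Theorem 2.** The first claim of (iii) follows from Propositions 1(a) and 2. If $LR_j\le n$ for some $j>k$, the constrained minimizer is regular with $\omega\le\gamma$ and $\delta_j=-1$. Proposition 2 excludes this.

Call $x$ *admissible* if all its entries are positive and $p(x)<\ell(\tilde\Sigma)+\gamma$. Steps 1–4 compute the derivative of $\ell$ at a fit attaining $p(x)$, uniformly over admissible $x$. We have
$$\hat\Psi^{-1/2}S\hat\Psi^{-1/2}=I+XX'+W,\qquad W=\mathrm{diag}(-I_k,\hat E),$$
where $\hat E=(I+\delta)^{-1/2}(E-\delta)(I+\delta)^{-1/2}$ has norm $O(\eta)$. Put
$$\hat G=(I+\delta)^{-1/2}G,\qquad\hat A=X_2'X_2,\qquad g=\sqrt\gamma+\|\hat E\hat G\|\lesssim\eta .$$
Then $X_2=\hat GA^{1/2}M^{1/2}$ and $\hat G'\hat G=I+o(1)$, so $\|\hat V\|\le\|\hat A^{-1}\|\lesssim1/s$.

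Let $\mathcal V$ denote the class of vectors $v$ such that $\|v\|\lesssim1$, $\|v_1\|^2\lesssim\rho$, and $v_2$ lies in the range of $\hat G$. It contains the following vectors.

- The vectors $\Phi e_i/\Phi_{ii}^{1/2}$ for $i\le k$, because $\Phi_{il}^2\le\Phi_{ii}\Phi_{ll}$.
- The columns of $\sqrt s\,Q$. Indeed $X_2Q'e_i=-(\Phi e_i)_2$, which gives $\|Q'e_i\|^2\lesssim\Phi_{ii}/s$ for $i\le k$.
- The vectors $\sqrt n(I-\Phi)e_j$ for $j>k$. Indeed Proposition 1(b) gives $1-\Phi_{jj}\lesssim1/n$ and $\Phi_{ij}^2\lesssim\Phi_{ii}/n$ for $i\le k$.

For $v,w\in\mathcal V$, both $\|\Phi Wv\|$ and $|v'Ww|$ are $O(g)$, since $\rho\lesssim\sqrt\gamma$.

*Step 1: the fitted factor space.* We use a Riccati equation in the manner of Stewart (1973). The blocks $W_{00}=\Phi W\Phi$, $W_{01}=\Phi WQ$ and $W_{QQ}=Q'WQ$ have norms $O(\eta)$, $O(g/\sqrt s)$ and $O(g/s)$. Since $\eta=o(s)$, the map
$$J\mapsto W_{01}+W_{00}J\hat V-JN,\qquad N=W_{QQ}+W_{01}'J\hat V,$$
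is a contraction of $\{J=\Phi J:\|J\|\le2\|W_{01}\|\}$. Its fixed point satisfies
$$J(I+N)=W_{01}+W_{00}J\hat V,\qquad\|J\|\lesssim g/\sqrt s,\qquad\|N\|=o(1). \tag{A.8}$$

Direct multiplication gives $(XX'+W)(X+J)\hat V=(X+J)(I+N)$. Thus the range of $X+J$ is invariant under $XX'+W$. Its orthogonal complement is $\{v-QJ'v:v=\Phi v\}$, on which $XX'+W$ has norm $O(\eta)$. By interlacing,
$$\mu_m(XX'+W)\ge\mu_m(\hat A)-\|\hat E\|\gtrsim s .$$
So the range of $X+J$ is the leading eigenspace.

For given $\hat\Psi\succ0$, the optimal $\hat\Psi^{-1/2}\hat L\hat L'\hat\Psi^{-1/2}$ is the positive part of the leading $m$ spectral components of $\hat\Psi^{-1/2}S\hat\Psi^{-1/2}-I$ (Lawley and Maxwell, 1971; Robertson and Symons, 2007). Let $z$ be the projection of $e_j$ on the complement of the leading eigenspace, and put $\zeta=X'z$. It follows that
$$-\hat\psi_j\,\partial\ell/\partial\hat\psi_j=\|\zeta\|^2+z'Wz. \tag{A.9}$$
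Writing $z=e_j-(X+J)\pi$ and imposing $(X+J)'z=0$ gives
$$z=\Phi e_j-J\pi+Q\zeta,\qquad\pi=Q'e_j-\hat V\zeta,\qquad(I+J'J\hat V)\zeta=J'JQ'e_j-J'e_j. \tag{A.10}$$

*Step 2: the non-granular variances.* For $j>k$, the expression (A.9) vanishes. Define $t_j=\|J_{[j]}\|+g/\sqrt{sn}$ and
$$\alpha_j=\|(\hat E\hat G)_{[j]}\|+\sqrt s\,t_j+\sqrt s\,\|(W_{01})_{[j]}\|+\|(W_{00}J)_{[j]}\|/\sqrt s .$$
Then $\sum_j\alpha_j^2\lesssim g^2$. Since $\|Q'e_j\|\lesssim(sn)^{-1/2}$, (A.10) gives
$$\|\zeta\|\lesssim t_j,\qquad\|\pi\|\lesssim(sn)^{-1/2}+t_j/s .$$
Since $\sqrt n(I-\Phi)e_j\in\mathcal V$,
$$(W_{00})_{jj}=-\delta_j/(1+\delta_j)+O(\alpha_j/\sqrt n).$$
The other terms of (A.9) are
$$\|\zeta\|^2-2e_j'W_{00}J\pi+\pi'J'W_{00}J\pi+2(e_j-J\pi)'W_{01}\zeta+\zeta'W_{QQ}\zeta .$$
Inserting the bounds on $\zeta$ and $\pi$, and using $g\lesssim\eta=o(s)$, we obtain
$$|\delta_j|\lesssim\alpha_j(n^{-1/2}+t_j/\sqrt s). \tag{A.11}$$

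We apply (A.11) twice. As $|\delta_j|\lesssim1$ and $t_j\le\alpha_j/\sqrt s$, it first gives
$$|\delta_j|\lesssim\alpha_j/\sqrt n+\min(1,\alpha_j^2/s)\lesssim\alpha_j/\sqrt s ,$$
so $\|\delta\|_F\lesssim g/\sqrt s$. By Proposition 1(b), $\|\delta G\|\lesssim\|\delta\|_F/\sqrt n$. Therefore
$$\Delta:=\|\hat E\hat G-EG\|\lesssim\sqrt\gamma\,\|\delta\|+(1+\eta)\|\delta\|_F/\sqrt n. \tag{A.12}$$
Because $(1+\eta)/\sqrt{sn}\to0$, this shows that $\Delta=o(g)$. Hence $g\lesssim\sqrt\gamma$.

Proposition 1(d) now gives $\max_j\|(\hat E\hat G)_{[j]}\|=o(\sqrt\gamma)$. In addition, $(W_{01})_{[j]}=(\hat EQ_2)_{[j]}+O(g/\sqrt{sn})$, and (A.8) gives $\|J-W_{01}\|=o(\sqrt{\gamma/s})$. So $\max_jt_j=o(\sqrt{\gamma/s})$. The second application of (A.11) yields
$$\|\delta\|_F=O(T^{-1/2})+o(\gamma/s). \tag{A.13}$$

*Step 3: three moments.* By (A.4), (A.12) and (A.13),
$$\|\delta\|_F=o(T^{-1/4}),\qquad\|\delta G\|=o(T^{-1/2}),\qquad\gamma\|\delta\|+\sqrt\gamma\,\Delta=o(s/\sqrt T).$$
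For $d=1,2,3$, the norm of $\hat G'\hat E^d\hat G-G'E^dG$ is bounded, up to a constant, by
$$(1+\sqrt\gamma)\|\delta G\|+\eta\|\delta G\|^2,\qquad\sqrt\gamma\,\Delta,\qquad\eta\sqrt\gamma\,\Delta+\gamma(1+\eta)\|\delta\| ,$$
respectively. Since $\sqrt\gamma\|\delta G\|\lesssim\|\delta\|_F/\sqrt T$, these are $o(s^{d-1}/\sqrt T)$. Thus Proposition 1(c) and (e) hold with $(\hat E,\hat G)$ in place of $(E,G)$.

Put $\kappa=T^{-1/2}+\rho$, so that $\kappa\lesssim\sqrt\gamma=o(s)$. For $v\in\mathcal V$,
$$\Phi Wv=(0',(\hat Ev_2)')'+O(\kappa)$$
in norm. Indeed, the upper block of $Wv$ contributes $O(\rho)$. Projecting its lower block on the range of $X$ contributes $O(T^{-1/2})$, by part (c). Consequently, for $v,w\in\mathcal V$,
$$\begin{aligned}v'Ww&=O(\kappa),\\ v'W\Phi Ww&=\tau_2\,v'w+o(s\kappa),\\ v'W\Phi W\Phi Ww&=\gamma^2\,v'w+o(s^2\kappa).\end{aligned} \tag{A.14}$$

*Step 4: the granular scores.* Fix $i\le k$. Put $v=\Phi e_i/\Phi_{ii}^{1/2}$ and $q=Q'e_i/\Phi_{ii}^{1/2}$, and divide $z$, $\pi$ and $\zeta$ in (A.10) by $\Phi_{ii}^{1/2}$. Then $\|q\|\lesssim s^{-1/2}$.

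The identity $v'Q=0$ removes the leading terms in (A.14). This is why no bias of order $\gamma/s$ appears. Iterating (A.8) twice, and using (A.14) and (A.4),
$$\|v'W_{00}J\|\lesssim\|v'W_{00}W_{01}\|+\frac{\|v'W_{00}^2W_{01}\|}{s}+\frac{\gamma\eta^2}{s^{5/2}}=o(\sqrt s\,\kappa).$$
By (A.8) again, $\|v'J\|\lesssim\kappa/\sqrt s$. So (A.10) gives
$$\|\zeta\|\lesssim\kappa/\sqrt s+\gamma/s^{3/2},\qquad\|\zeta\|^2=o(\kappa),\qquad\pi=q+o(s^{-1/2}).$$

Now expand $z'Wz$. The terms $v'WJ\pi$, $v'WQ\zeta$ and $\zeta'W_{QQ}\zeta$ are $o(\kappa)$. So is $\pi'J'W_{01}\zeta$, which is $O(\gamma s^{-3/2}\|\zeta\|)$. With $\bar\pi=(I+N)^{-1}\pi$, (A.8) and (A.14) give
$$\pi'J'W_{00}J\pi=\bar\pi'W_{01}'W_{00}W_{01}\bar\pi+O(\gamma\eta^2/s^3)=\gamma^2q'\hat Vq+o(\kappa).$$
The remaining term is $v'Wv$. We conclude that
$$-\frac{\hat\psi_i}{\Phi_{ii}}\frac{\partial\ell}{\partial\hat\psi_i}=v_2'\hat Ev_2+\gamma^2q'\hat Vq-\sum_{l\le k}\frac{\Phi_{il}^2}{\Phi_{ii}}+o(\kappa). \tag{A.15}$$
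The first two terms on the right are $O(T^{-1/2})$.

*Step 5: tightness.* Let $\hat\Gamma=(\hat\Psi_1+B_1\hat A^{-1}B_1')^{-1}$. The Woodbury identity gives
$$\Phi_{11}=\hat\Psi_1^{1/2}\hat\Gamma\hat\Psi_1^{1/2},\qquad q=\frac{\hat A^{-1}B_1'\hat\Gamma e_i}{\hat\Gamma_{ii}^{1/2}},\qquad\hat V=\hat A^{-1}-\hat A^{-1}B_1'\hat\Gamma B_1\hat A^{-1}. \tag{A.16}$$
Since $B_1=L_1M^{1/2}$, we have $\Gamma^{1/2}B_1\hat A^{-1}B_1'\Gamma^{1/2}=I+o(1)$. Also $\mathrm{tr}(\Gamma\hat\Psi_1)=\sum_ix_i/\sqrt T$. Hence $\rho\asymp\min(1,\|x\|/\sqrt T)$.

By compactness of the sublevel sets, $p$ is locally Lipschitz on the closed orthant. Along a ray, its derivative equals almost everywhere the corresponding derivative of $\ell$ at a minimizing fit. Summing (A.15) over $i$, the derivative of $p(tx)$ in $\log t$ at an admissible point is
$$\|\Phi_{11}\|_F^2-\rho\{O(T^{-1/2})+o(\rho)\}.$$

We have $\|\Phi_{11}\|_F^2\ge\rho^2/k$. For $C$ large, the following therefore holds with probability arbitrarily close to one in the limit. Every admissible $x$ with $\|x\|>C$ remains admissible as it is shrunk to $x/2$, and $p(x/2)\le p(x)-1/T$. By continuity, this inequality extends to boundary points with $\|x\|>C$ and $p(x)\le p(0)\le\ell(\tilde\Sigma)$. Each set $\{x\ge0:x_I=0\}$ is a cone, so (ii) follows.

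*Step 6: the expansion.* For bounded admissible $x$, we have $\kappa\lesssim T^{-1/2}$ and $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}=I+o(1)$. The matrix $A^{-1/2}L_1'\Gamma^{1/2}$ has orthonormal columns, so (A.16) gives
$$A^{1/2}M^{1/2}q=A^{1/2}q_i+o(1),\qquad\hat V=V+o(1/s),\qquad\frac{\Phi_{il}^2}{\Phi_{ii}}=\frac{\mathcal I_{il}x_l+o(1)}{\sqrt T}.$$
In particular $q=q_i+o(s^{-1/2})$, and therefore $\sqrt T\gamma^2q'\hat Vq=b_i+o(1)$.

Next, $v_2=-X_2q=-\hat G(A^{1/2}q_i+o(1))$. Step 3 and Proposition 1(c) give $\sqrt T\,v_2'\hat Ev_2=\xi_i+o(1)$. Since $\Phi_{ii}/\hat\psi_i=\Gamma_{ii}(1+o(1))$, (A.15) becomes
$$-T\,\partial\ell/\partial x_i=\xi_i+b_i-(\mathcal Ix)_i+o(1).$$

Integrate this along a positive ray from the origin. While the ray is admissible and bounded, $p$ differs from $p(0)$ by $O(1/T)=o(\gamma)$. The ray therefore stays admissible up to any fixed radius. This proves (i) for positive $x$, and continuity extends it to the boundary. □

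**Proof of Corollary 1.** Each $w_{i,t}$ combines the $u_{j,t}$ with a unit weight vector whose entries are $O(n^{-1/2})$. Truncating the filters at lag $d$ changes $\xi$ by an amount that vanishes in $L^2$ as $d\to\infty$, uniformly in $n$ and $T$. The central limit theorem for $d$-dependent arrays with bounded fourth moments then gives $\xi\Rightarrow N(0,\Omega)$.

Fourth cumulants contribute $O(1/n)$ to the variance, so serial independence gives $\mathrm{Var}(\xi)=2\mathcal I+o(1)$. The claims follow from Theorem 2(i) and (ii) and the strict concavity of $\mathcal Q$. □

**Proof of Corollary 2.** For $m'>m$, Lemma 2(i) gives $\hat\ell_m-\hat\ell_{m'}\le\ell(\tilde\Sigma)-\hat\ell_{m'}\lesssim\gamma$. This is smaller than the penalty $\gamma\log T$ with probability tending to one. If some $m'<m$ were selected, there would be a regular fit of rank below $m$ with $\omega\le m\gamma\log T$. Proposition 2 excludes this, which proves (i).

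For $i\le k$, Theorem 2 gives $LR_i\le LR_{\{1,\dots,k\}}=O_p(1)$. Together with Theorem 2(iii), this proves (ii).

For (iii), take a subsequence along which $\mathcal I\to\mathcal I_0$, possibly singular. On the orthant $x'\mathcal Ix\ge\|x\|^2$, so the maximum in Theorem 2(i) is continuous in $(\xi,\mathcal I)$. Writing $\mathcal Z=(2\mathcal I_0)^{1/2}\mathcal Z_0$ with $\mathcal Z_0$ standard normal, we obtain
$$LR_{\{1,\dots,k\}}\Rightarrow\max_{x\ge0}\mathcal Q(x)\le\|\mathcal Z_0\|^2\sim\chi^2_k .$$
Since $k\le m$, the claim follows. □

**Proof of Corollary 3.** (i) Let $\Sigma$ be the null covariance matrix, and put $\psi=\lambda/(\Gamma\sqrt T)$. The alternative has covariance $\Sigma_\lambda=\Sigma+\psi e_1e_1'$. We have
$$(\Sigma^{-1})_{11}=\{L_1(I+A)^{-1}L_1'\}^{-1}\le(1+1/s)\Gamma .$$
The perturbation thus has rank one and relative size $O(T^{-1/2})$, so the alternative is contiguous to the null. Hence $LR_1=(\xi_1)_+^2/2+o_p(1)$ under both. Under the alternative, $w_{1,t}$ has variance $1+\lambda/\sqrt T$, so $\xi_1\Rightarrow N(\lambda,2)$. This gives the stated power.

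For the bound, put $w=A^{-1}L_1'\Gamma$, so that $L_1w=1$ and $\|w\|^2\le\Gamma/s$. Consider the null model with the same idiosyncratic variances and with loadings
$$L^\circ=L+\psi(e_1-\tfrac12Lw)w' .$$
It satisfies the assumptions, since $L_2^\circ=L_2(I-\frac12\psi ww')$ and $\psi\|w\|^2\to0$. Its covariance matrix $\Sigma^\circ$ obeys
$$\Sigma_\lambda-\Sigma^\circ=\psi(e_1-Lw)(e_1-Lw)'-\psi^2\|w\|^2(e_1-\tfrac12Lw)(e_1-\tfrac12Lw)' .$$

The vector $Lw-e_1$ equals $\Gamma^{1/2}\mathrm{Cov}(y_t,w_{1,t})$ under $\Sigma$, so its squared $\Sigma^{-1}$ norm is $\Gamma$. After whitening by $\Sigma$, the first term above has norm $\lambda/\sqrt T$ and the second has norm $O(1/T)$. Under $\Sigma^\circ$, the log likelihood ratio of $\Sigma_\lambda$ to $\Sigma^\circ$ therefore converges to $N(-\lambda^2/4,\lambda^2/2)$. The Neyman–Pearson lemma gives the bound.

(ii) Put $s_0=n/(\vartheta_0T^{3/4})$, which diverges, and let $L_1=(1,0)$. Let the rows of $L_2$ be $(3s_0/n)^{1/2}$ times $(1,0)$, $(0,1)$ and $(1,1)$, in equal proportions up to rounding. Then
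$$A/s_0\to\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad s/s_0\to1 ,$$
and Assumptions 1 and 3 hold in case (G). Direct calculation gives $\Gamma/s\to3/2$, $\Gamma^{1/2}q_1\to(1,-1/2)'$ and $sV\to\mathrm{diag}(0,1/2)$. Thus $b_1\to\vartheta_0^2/12$, and Corollary 1 completes the proof. □

## References

Acemoglu, D., Carvalho, V.M., Ozdaglar, A., Tahbaz-Salehi, A., 2012. The network origins of aggregate fluctuations. Econometrica 80.

Andreou, E., Gagliardini, P., Ghysels, E., Rubin, M., 2019. Inference in group factor models with an application to mixed-frequency data. Econometrica 87.

Andreou, E., Gagliardini, P., Ghysels, E., Rubin, M., 2025. Spanning latent and observable factors. J. Econometrics.

Andrews, D.W.K., 2001. Testing when a parameter is on the boundary of the maintained hypothesis. Econometrica 69.

Bai, J., Li, K., 2012. Statistical analysis of factor models of high dimension. Ann. Statist. 40.

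Bai, J., Li, K., 2016. Maximum likelihood estimation and inference for approximate factor models of high dimension. Rev. Econ. Stat. 98.

Bai, J., Ng, S., 2006. Evaluating latent and observed factors in macroeconomics and finance. J. Econometrics 131.

Barigozzi, M., 2024. Asymptotic equivalence of principal components and quasi maximum likelihood estimators in large approximate factor models. arXiv:2307.09864.

Boman, E.G., Chen, D., Parekh, O., Toledo, S., 2005. On factor width and symmetric H-matrices. Linear Algebra Appl. 405.

Brownlees, C., Mesters, G., 2021. Detecting granular time series in large panels. J. Econometrics 220, 544–561.

Chernoff, H., 1954. On the distribution of the likelihood ratio. Ann. Math. Statist. 25.

Doz, C., Giannone, D., Reichlin, L., 2012. A quasi maximum likelihood approach for large approximate dynamic factor models. Rev. Econ. Stat. 94.

Gabaix, X., 2011. The granular origins of aggregate fluctuations. Econometrica 79.

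Kapetanios, G., Pesaran, M.H., Reese, S., 2021. Detection of units with pervasive effects in large panel data models. J. Econometrics 221.

Kolenikov, S., Bollen, K.A., 2012. Testing negative error variances: Is a Heywood case a symptom of misspecification? Sociol. Methods Res. 41.

Lawley, D.N., Maxwell, A.E., 1971. Factor Analysis as a Statistical Method. Butterworths, London.

Onatski, A., 2012. Asymptotics of the principal components estimator of large factor models with weakly influential factors. J. Econometrics 168.

Parker, J., Sul, D., 2016. Identification of unknown common factors: Leaders and followers. J. Bus. Econom. Statist. 34.

Robertson, D., Symons, J., 2007. Maximum likelihood factor analysis with rank-deficient sample covariance matrices. J. Multivariate Anal. 98.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18.

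Sánchez Gómez, J.Á., Mo, W., Zhao, J., Liu, Y., 2025. Hub detection in Gaussian graphical models. arXiv:2505.23707.

Shapiro, A., 1985. Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. Biometrika 72.

Sood, A., Hastie, T., 2023. A statistical view of column subset selection. arXiv:2307.12892.

Stewart, G.W., 1973. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. SIAM Rev. 15.
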